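# THE NUMBER OF PROJECTIONS NEEDED FOR LINEARLY CONSTRAINED MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract* We consider Lipschitz monotone variational inequalities with $n$ variables, $m\le n$ linear constraints, and a convex set that is accessible only through orthogonal projections. For $m$ above an absolute constant, we determine up to absolute factors how many projections a deterministic method needs to reach a prescribed gap, at every accuracy. The answer is the sum of one term for the mapping and one for the constraints. The lower bound holds even when all other data are known and all other computation is free. For randomized methods it holds up to a logarithm of the dimension. The matching method uses an alternating direction step and exact Gaussian centroids, whose cost is not counted.

**Keywords**: Optimization, alternating direction method, variational inequality problems, projection oracle, lower complexity bound

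## 1. Introduction

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be closed convex sets, where $m\le n$. Let $f:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz, $b\in\mathbb R^m$, and $A\in\mathbb R^{m\times n}$ with $\|A\|\le M$. The problem VI$(F,\Omega)$ asks for $u^*\in\Omega=X\times Y$ such that

$$(u-u^*)^\top F(u^*)\ge0\quad\forall u\in\Omega,\qquad u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix}.\tag{1.1}$$

For $Y=\mathbb R^m$ this is the multiplier form of a variational inequality over $\{x\in X: Ax=b\}$. It includes conic programs and traffic equilibrium models.

Building on Han [2], Sun [1] gave an alternating direction method for (1.1) that uses a linear equation and three projections per iteration. Sun proved that its step-sizes stay away from zero and that its iterates converge, and reported the time spent on projections separately. No complexity bound was given. We ask how far a method of this kind can be improved. We allow arbitrary step-sizes, memory, linear equations and evaluations of $f$, and charge only for projections onto $X$.

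Suppose that a solution lies in $U=\{u\in\Omega:\|x\|\le D_x,\ \|y\|\le D_y\}$. We call $\hat u\in\Omega$ an *$\varepsilon$-solution* if

$$\operatorname{gap}(\hat u):=\sup_{u\in U}(\hat u-u)^\top F(u)\le\varepsilon .$$

Expanding the product gives

$$(\hat u-u)^\top F(u)=f(x)^\top(\hat x-x)-y^\top(A\hat x-b)+\hat y^\top(Ax-b).\tag{1.2}$$

Thus, for constant $f$ and $Y=\mathbb R^m$, the gap bounds the objective error plus $D_y\|A\hat x-b\|$. Put

$$\kappa_1=LD_x^2/\varepsilon,\qquad \kappa_2=MD_xD_y/\varepsilon,\qquad \Phi_k(t)=k\ln(1+t/k).$$

We prove that, for $n\ge m\ge576$, the best deterministic method needs

$$N\ \text{projections in the worst case, where}\quad N+1\ \asymp\ 1+\Phi_n(\kappa_1)+\Phi_m(\kappa_2),\tag{1.3}$$

with absolute constants. In particular, even for constant $f$, each further digit costs order $m$ projections once $\kappa_2\ge m$. On the other hand, the cost of the constraints is added to the cost of $f$ and does not multiply it. For randomized methods and sufficiently large $m$, we prove the same lower bound with the two terms divided by at most $\ln n$ and $\ln m$.

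Several upper bounds are known. The prox-method [3] has rate $O(1/\varepsilon)$, and cutting-plane methods converge linearly at a rate depending on the dimension [4,5]. For strongly convex problems with few constraints or a small dual block, the nested schemes of Xu [6] and Gladin et al. [7] multiply the cost of an inner solver by the small dimension. Fomin and Gasnikov [8] show how to avoid accurate inner solves in saddle-point problems with a small block.

Among lower bounds, those of Ouyang and Xu [9] restrict access to the matrices and take the dimension larger than the number of steps. Woodworth and Srebro [10] allow proximal oracles, again in high dimension. Projection queries for two subspaces are studied in [11], but a subspace is determined by $n$ projections. The closest work is that of Obozov and Gasnikov [12], who obtain the profile $\Phi$ for separation and for convex minimization with a first-order oracle. Their lower bounds do not cover projections, since one projection solves an optimization problem over the whole unknown set.

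Our deterministic construction is a resisting oracle in the sense of [4]. It borrows the freezing of endangered constraints from discrepancy theory [13], and Lemma 2.1 contains a crude form of an estimate of Ball and Prodromou [14]. The randomized bound uses conditional rotation invariance, as in Braverman et al. [15]. For the upper bound we combine the prediction step of [1] with a two-block version of the separation bound in [12]. Gaussian centroids appear in [16], and extragradient points are used as deep cuts in [17].

Section 2 contains the definitions and the deterministic lower bound. Section 3 treats randomized methods, Section 4 gives the matching algorithm, and Section 5 concludes.

## 2. Construction and Deterministic Lower Bound

The norm $\|\cdot\|$ is Euclidean, and $P_C$ is the projection onto a closed convex set $C$. For $x\in C$,

$$x=P_C(p)\iff (p-x)^\top(z-x)\le0\quad\forall z\in C.\tag{2.1}$$

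**Definition 2.1.** Fix $n\ge m$, $L\ge0$ and $M,D_x,D_y,\varepsilon>0$.

(a) The class $\mathcal P$ consists of the problems (1.1) with these parameters that have a solution in $U$.

(b) A *method with $N$ projections* is given the parameters and $f,A,b,Y$. It evaluates $P_X$ at no more than $N$ adaptively chosen points and has no other information about $X$.

(c) A deterministic method *solves* $\mathcal P$ if it returns an $\varepsilon$-solution of every problem in $\mathcal P$. A randomized method, assumed measurable, must do so with probability at least $2/3$ on every problem.

The method of [1] has the form (b), with two evaluations of $P_X$ per iteration. We first reduce our question to a smaller problem.

**Definition 2.2.** Let $B$ be a known matrix with $2d$ columns and at most $d$ rows, which are orthonormal. The *model problem* is

$$\min\{\zeta:(w,\zeta)\in C,\ Bw=0\},$$

where $C\subset\mathbb R^{2d}\times\mathbb R$ is accessed through $P_C$. The set $C$ is *admissible* if it is compact and convex, lies in the ball of radius 2 about the origin, and there are $x^*=(w^*,\zeta^*)\in C$ and $y^*$ with

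$$Bw^*=0,\qquad\|y^*\|\le1,\qquad \zeta-(y^*)^\top Bw\ge\zeta^*\quad\forall(w,\zeta)\in C.$$

A method must return a point of $C$. Its *error* is

$$\zeta+\|Bw\|-\zeta^*\ \ge\ \zeta-(y^*)^\top Bw-\zeta^*.\tag{2.2}$$

**Lemma 2.1 (reduction).** Let $(k,\kappa)$ be $(m,\kappa_2)$ or $(n,\kappa_1)$, with $\kappa>0$, and let $1\le d\le k/4$. A method solving $\mathcal P$ with $N$ projections yields a method with $N$ projections and error at most $9/\kappa$ on every admissible set, with the same guarantee of success.

**Proof.** Let $\iota$ be the last coordinate vector of $\mathbb R^{2d+1}$ and $\bar B=(B\ \ 0)$. Take $Y=\mathbb R^m$ and $b=0$, and pad all data with zeros.

For $(m,\kappa_2)$, set $X=(D_x/2)C$, $A=M\bar B$ and $f\equiv MD_y\iota$. Then $(D_xx^*/2,\,D_yy^*)$ is a solution in $U$. Putting $x=D_xx^*/2$ in (1.2) and maximizing over $y$ shows that the gap is at least $MD_xD_y/2$ times the error of $2\hat x/D_x$.

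For $(n,\kappa_1)$, set $A=0$, $X=(D_x/3)(C\times\{r:\|r\|\le1\})$, and

$$f\big(\tfrac{D_x}3(z,r)\big)=\tfrac{LD_x}3\,(\iota-\bar B^\top r,\ \bar Bz).$$

This uses at most $3d+1\le n$ coordinates. The linear part of $f$ is skew and has norm at most $L$. The point $x=(D_x/3)(x^*,y^*)$, $y=0$ is a solution in $U$. Testing (1.2) at $x=(D_x/3)(x^*,r)$ and maximizing over $r$ shows that the gap is at least $LD_x^2/9$ times the error of the first block of $3\hat x/D_x$.

In both cases one evaluation of $P_X$ costs one evaluation of $P_C$. Q.E.D.

For the rest of this section, $d\ge144$, $x=(\xi,\eta,\zeta)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and $B(\xi,\eta)=\eta$. We answer queries $p_j$ by points $x_j$ and choose $C$ afterwards. The answers are *consistent* if every answer lies in every half-space

$$\{z:(p_j-x_j)^\top(z-x_j)\le0\}.$$

We also maintain a center $s\in\mathbb R^d$. It represents the tentative solution $(s,0,0)$ with multiplier $-s$.

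Each answer creates one or two *records* $(\mu,q,v,\lambda)$.

- The point $x_j=(\xi,\eta,\zeta)$ gives $\mu(s)=\zeta+s^\top\eta$, $q=\eta$, $v(s)=\xi-s$ and $\lambda=1$.
- If $\nu=p_j-x_j=(\nu_1,\nu_2,\lambda)$ is nonzero, its half-space gives $\mu(s)=\nu^\top(x_j-(s,0,0))$, $q=-\nu_1$ and $v(s)=\nu_2-\lambda s$.

In both cases

$$\mu(s')=\mu(s)+q^\top(s'-s),\qquad v(s')=v(s)-\lambda(s'-s).\tag{2.3}$$

For $\rho>0$, define the size and the weight of a record by

$$\sigma(s,\rho)=\rho^2|\lambda|+\rho\|q\|+\rho\|v(s)\|/\sqrt d>0,\qquad \omega=\sigma(s,\rho)/\mu(s).$$

Set $\theta=1/100$. A pair $(s,\rho)$ is *good* if the answers so far are consistent, every record has $\mu(s)>0$, and

$$\omega\le\theta\ \text{ for every record},\qquad\sum\omega^2\le\theta^2d.\tag{2.4}$$

The following procedure answers $\lfloor d/144\rfloor$ queries while reducing $\rho$ by only a constant factor.

**Procedure 2.1**

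**Step 0.** Start from a good pair $(s_0,\rho)$. Call the existing records *old* and later ones *new*. For every record write $v=v(s_0)$ and $\sigma=\sigma(s_0,\rho)$. Define the quadratic form

$$Q(e)=\sum_{\rm old}\frac{\rho^2}{\mu(s_0)^2}\Big[(q^\top e)^2+\frac{(v^\top e)^2}d\Big].$$

Let $E_0$ be the span of its eigenvectors with eigenvalue at most $2\theta^2$. Set $t:=0$.

**Step 1.** Receive a query $p$. Define

$$I_t=\{(s_t+\alpha,\ \beta,\ \gamma-s_0^\top\beta):\|\alpha\|\le\rho,\ \|\beta\|\le\rho/\sqrt d,\ |\gamma|\le\rho^2\},$$

$$\chi_t(\xi,\eta,\zeta)=1+\frac{\|\eta\|}\rho+\frac{\|\xi-s_0\|}{\rho\sqrt d}-\frac{\zeta+s_t^\top\eta}{\rho^2}.$$

Let $K_t$ be the convex hull of $I_t$ and all previous answers. Choose

$$x^0\in\arg\min_{x\in K_t}\ \tfrac12\|p-x\|^2+\rho^2\max\{\chi_t(x),0\}^2,\qquad h=\max\{\chi_t(x^0),0\}.$$

**Step 2.** Call an old record *heavy* if $|\mu(s_t)-\mu(s_0)|\ge\mu(s_0)/4$. Choose a unit vector $e_t\in E_0$ such that

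$$\rho|v^\top e_t|\le3\theta\mu(s_0)\quad\text{for every old record},\tag{2.5}$$

and such that $e_t$ is orthogonal to:

- $s_0,e_0,\dots,e_{t-1}$;
- the $\xi$- and $\eta$-parts of $p$ and $x^0$;
- $q$ and $v$ for every new record, and $q$ for every heavy record.

**Step 3.** Answer $x'=x^0+\rho h\,(e_t,e_t,0)$, and set $s_{t+1}=s_t+12\rho e_t$.

**Step 4.** Set $t:=t+1$. If $t<\lfloor d/144\rfloor$, return to Step 1. Otherwise finish with the pair $(s_t,\rho/200)$.

The vectors $e_t$ are orthonormal, so throughout the procedure

$$s_t-s_0\in E_0,\qquad\|s_t-s_0\|\le\rho\sqrt d.\tag{2.6}$$

The estimate of Ball–Prodromou type mentioned in Section 1 is the vertex argument in the next lemma, rather than a part of the reduction in Lemma 2.1.

**Lemma 2.2.** The choice in Step 2 is always possible. Every old record satisfies $\mu(s_t)\ge\mu(s_0)/2$ throughout the procedure.

**Proof.** By (2.4), the trace of $Q$ is at most $\theta^2d$, so $\dim E_0\ge d/2$. By (2.6), $Q((s_t-s_0)/\rho)\le2\theta^2d$. Each heavy record contributes at least $1/16$ to this value, so at most $32\theta^2d$ records are heavy. The number of orthogonality conditions is therefore at most $5(t+1)+32\theta^2d\le d/4$. They leave a subspace $E_1\subset E_0$ of dimension at least $d/4$.

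Consider the polyhedron of vectors in $E_1$ that satisfy (2.5). It contains the origin, so it suffices to find in it a vector of norm at least 1. This is immediate if it is unbounded. Otherwise it has a vertex $e$, where (2.5) is an equality for at least $d/4$ records. Then

$$2\theta^2\|e\|^2\ge Q(e)\ge\frac d4\cdot\frac{9\theta^2}d,$$

so $\|e\|>1$.

In Step 3, the value $\mu(s_t)$ of a heavy record does not change. For any other old record it changes by at most $12\rho\|q\|\le12\theta\mu(s_0)<\mu(s_0)/4$. The second assertion follows by induction. Q.E.D.

**Lemma 2.3.** Procedure 2.1 finishes with a good pair.

**Proof.** We show by induction on $t$ that the answers are consistent and that

$$\mu(s_t)\ge\sigma\quad\text{for every record}.\tag{2.7}$$

This holds at $t=0$. For the point and half-space records of $x_j$, respectively, the definitions give

$$\rho^2\chi_t(x_j)=\sigma-\mu(s_t),\qquad\max_{z\in I_t}\nu^\top(z-x_j)=\sigma-\mu(s_t).\tag{2.8}$$

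By (2.6), $\chi_t\le4+2/\sqrt d\le5$ on $I_t$.

Write $e=e_t$ and $\bar e=(e,e,0)$. Every existing record satisfies

$$5\rho\,(|e^\top q|+|e^\top v|)\le\mu(s_t)-\sigma.\tag{2.9}$$

For a new record the left side is zero. For an old record it is at most $20\theta\mu(s_0)$, while the right side is at least $(1/2-\theta)\mu(s_0)$.

The function $\chi_t$ is convex. The optimality of $x^0$ along segments therefore gives

$$(p-x^0)^\top(z-x^0)\le2\rho^2h(\chi_t(z)-h)\qquad\forall z\in K_t.$$

Since $\bar e^\top p=\bar e^\top x^0=0$ and $\|\bar e\|^2=2$, we obtain

$$(p-x')^\top(z-x')\le\rho h\,(2\rho\chi_t(z)-\bar e^\top z)\qquad\forall z\in K_t.\tag{2.10}$$

There are four facts to check.

(i) *Earlier answers lie in the new half-space.* For the point record of $x_j$ we have $\bar e^\top x_j=e^\top(v+q)$. By (2.8) and (2.9), the right side of (2.10) is nonpositive at $z=x_j$.

(ii) *The new answer lies in the earlier half-spaces.* Write $x^0=(1-\tau)z'+\tau z$, where $\tau\in[0,1]$, $z\in I_t$, and $z'$ is a convex combination of earlier answers. If there are none, take $\tau=1$. Since $\chi_t(z')\le0$, we have $h\le5\tau$. For the half-space record of $x_j$ we have $\nu^\top\bar e=e^\top(v-q)$. Hence, by (2.8) and (2.9),

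$$\nu^\top(x'-x_j)\le\tau\big[\sigma-\mu(s_t)+5\rho|e^\top(v-q)|\big]\le0.$$

(iii) *The new half-space contains $I_{t+1}$.* We have $I_{t+1}=I_t+12\rho(e,0,0)$ and $(p-x')^\top(e,0,0)=-\rho h$. Also $|\bar e^\top z|\le2\rho$ on $I_t$. By (2.10), the maximum of $(p-x')^\top(z-x')$ over $I_{t+1}$ is at most $\rho^2h(10+2-12)=0$.

(iv) *The new answer has $\chi_{t+1}(x')\le0$.* The triangle inequality and the orthogonality conditions give

$$\chi_{t+1}(x')\le\chi_t(x^0)+h+h/\sqrt d-12h\le0.$$

Facts (i) and (ii) give consistency. By (2.8), facts (iii) and (iv) give (2.7) at $t+1$ for the records just created. The other new records keep their value of $\mu$, and Lemma 2.2 covers the old ones. This completes the induction.

At the final center $s$, (2.3) and (2.6) give $\sigma(s,\rho/200)\le\sigma/100$. There are at most $d/72$ new records, and each has final weight at most $\theta$. By Lemma 2.2, the weight of each old record has been divided by at least 50. Thus (2.4) holds again. Q.E.D.

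**Theorem 2.1.** Let $d\ge144$ and let $J\ge1$ be an integer. Every deterministic method for the model problem with fewer than $J\lfloor d/144\rfloor$ projections has error greater than $200^{-2J}/d$ on some admissible polytope.

**Proof.** Before any query, $(0,1/(4\sqrt d))$ is good. Run Procedure 2.1 $J$ times. Once the method stops, use its output for all remaining queries, of which there is at least one. Let $(s^*,\rho^*)$ be the final pair, so that $\rho^*=200^{-J}/(4\sqrt d)$. Define

$$C=\operatorname{conv}\big(\{\text{all answers}\}\cup\{(s^*,0,0)\}\big).$$

By (2.6), all centers have norm at most $1/3$. By part (ii) of the last proof, each answer is a convex combination of earlier answers and a point of $I_t+[0,5\rho]\bar e$. Such a point has norm at most $1/3+12\rho<1$. Thus $C$ lies in the unit ball.

The answers are consistent and every half-space record has $\mu(s^*)>0$. So all the half-spaces contain $C$, and (2.1) gives $P_C(p_j)=x_j$ for every $j$. By (2.4), every answer satisfies

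$$\zeta+(s^*)^\top\eta\ge100(\rho^*)^2>6\cdot200^{-2J}/d.\tag{2.11}$$

Hence $C$ is admissible, with $y^*=-s^*$ and $\zeta^*=0$. An output lying in $C$ equals its own projection, so it is one of the answers. Now (2.2) and (2.11) give the result. Q.E.D.

The same construction applies to feasibility. The set $C$ meets the known subspace $\{\eta=0,\zeta=0\}$, but by (2.11) every answer is farther than $200^{-2J}/d$ from it.

**Theorem 2.2.** There is an absolute constant $c>0$ such that, for $n\ge m\ge576$, every deterministic method solving $\mathcal P$ with $N$ projections satisfies

$$N+1\ge c\,[\Phi_n(\kappa_1)+\Phi_m(\kappa_2)].$$

**Proof.** It suffices to bound $N+1$ below by a constant multiple of $\Phi_k(\kappa)$ for each pair in Lemma 2.1. Put

$$d=\big\lfloor\min\{k/4,\ \kappa/(9\cdot200^2)\}\big\rfloor.$$

If $d<144$, then $\Phi_k(\kappa)\le\kappa$ is bounded by an absolute constant, and there is nothing to prove.

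Otherwise let $J\ge1$ be the largest integer with $200^{-2J}/d\ge9/\kappa$. Maximality gives $\ln(1+\kappa/d)\le24J$. By Lemma 2.1 and Theorem 2.1,

$$N\ge J\lfloor d/144\rfloor\ge\Phi_d(\kappa)/(24\cdot288).$$

Let $k'=\min\{k,\kappa\}$. Then $d\le k'$, the ratio $d/k'$ is bounded below by an absolute constant, and

$$\Phi_d(\kappa)\ge(d/k')\Phi_{k'}(\kappa)\ge(d/k')(\ln2)\,\Phi_k(\kappa).$$

Q.E.D.

## 3. Lower Bound for Randomized Methods

The set in Theorem 2.1 depends on the queries. Against a randomized method we must draw the set in advance.

In this section $B$ selects the last $d-2$ coordinates of $\mathbb R^{2d}$, and $K=\ker B$. Let $V$ be a uniformly random $d$-dimensional subspace of $\mathbb R^{2d}$, and let $e$ be an independent uniform unit vector. Almost surely $Z=V\cap K$ has dimension 2. The pseudoinverse $T^+$ of $T=BP_V$ satisfies

$$T^+BP_V=P_V-P_Z.\tag{3.1}$$

**Lemma 3.1.** There is an absolute constant $\Lambda\ge1$ with the following property. Let $d\ge1000$. Suppose a procedure is given $e$ and adaptively computes at most $d/1000$ products $P_Vp$. Let $S$ be the span of its queries and answers. With probability at least $0.9$,

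$$\|T^+\|\le\Lambda d,\qquad\|(T^+)^\top e\|\le\Lambda\sqrt d,\qquad\|P_Ze\|\ge\frac1{\Lambda\sqrt d},\tag{3.2}$$

$$\|P_Zw\|\le\|w\|/2\qquad\forall w\in S.\tag{3.3}$$

**Proof.** Realize $V$ as the range of a standard Gaussian $2d\times d$ matrix $G$. Since $G(BG)^+$ is a right inverse of $T$, the Frobenius norms satisfy $\|T^+\|_F\le\|G\|\,\|(BG)^+\|_F$. By [18, Propositions 10.1 and 10.2],

$$\mathbb E\|G\|\le3\sqrt d,\qquad\mathbb E\|(BG)^+\|_F^2=d-2.$$

Given $V$, the mean of $\|(T^+)^\top e\|^2$ is $\|T^+\|_F^2/(2d)$. Also $\|P_Ze\|^2$ has the law Beta$(1,d-1)$, so it is below $t$ with probability at most $dt$. Together with Markov's inequality, these facts give (3.2) with probability at least $0.95$ for a suitable $\Lambda$.

For (3.3), fix $e$ and the random choices of the procedure. Let $S_i$ be the span after $i$ products, and put $W=S_i^\perp$ and $l=d-i$. The action of $P_V$ on $S_i$ is known, so we may assume that the next query $p$ is a unit vector in $W$. Almost surely $S_i=V_1\oplus V_2$, where $V_1\subset V$ and $V_2\subset V^\perp$ have dimension $i$. Given the past, $V\cap W$ is a uniform $l$-dimensional subspace of $W$. This follows by induction, because the orthogonal maps fixing $S_i$ pointwise preserve the observations and act transitively on the subspaces consistent with them.

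The space $K'=P_W(K\cap V_2^\perp)$ is determined by the past. The kernel of $P_W$ on $K\cap V_2^\perp$ is $K\cap V_1\subset Z$, so $\dim K'\ge l$. A vector $w\in V_2^\perp$ lies in $V$ exactly when $P_Ww$ does. Therefore

$$Z':=V\cap K'=P_WZ.$$

Thus $Z'$ has dimension at most 2, and its conditional law is invariant under the orthogonal group of $K'$. Since $p\in W$, we have $\|P_Zp\|\le\|P_{Z'}p\|$. Moreover, $\|P_Vp\|^2$ has the conditional law Beta$(l/2,l/2)$. Conditionally on the past,

$$\mathbb E\|P_Zp\|^4\le8/l^2,\qquad\mathbb E\|P_Vp\|^{-4}=4(l-1)/(l-4)\le5.$$

The next product increases $\|P_ZP_{S_i}\|_F^2$ by $\|P_Zp\|^2/\|P_Vp\|^2$. By the Cauchy–Schwarz inequality, the mean increase is at most $\sqrt{40}/l\le7/d$. Hence $\mathbb E\|P_ZP_S\|_F^2\le0.007$, and (3.3) fails with probability at most $0.028$. Q.E.D.

**Theorem 3.1.** There are absolute constants $c_0>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $0<\delta\le c_0/d$. If a randomized method with $N$ projections reaches error at most $\delta$ with probability at least $2/3$ on every admissible set, then

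$$N\ge c_0\,d\,\frac{\ln(1/\delta)}{\ln d}.$$

**Proof.** We prove two statements for large $d$:

(a) error $1/(3\Lambda^2d)$ requires $N>d/2000$;

(b) for every integer $J\ge1$, error $d^{-11J}$ requires $N>kJ/2$, where $k=\lfloor d/4000\rfloor$.

The theorem follows from (a) if $\delta>d^{-11}$, and otherwise from (b) with $J=\lfloor\ln(1/\delta)/(11\ln d)\rfloor$.

(a). Put $\vartheta=1/(\Lambda\sqrt d)$ and

$$C=\{(w,-\vartheta e^\top w):w\in V,\ \|w\|\le1\},\qquad y^*=-\vartheta(T^+)^\top e.$$

By (3.1), $\zeta-(y^*)^\top Bw=-\vartheta e^\top P_Zw$ on $C$. So under (3.2) the set $C$ is admissible, with $w^*=P_Ze/\|P_Ze\|$ and $\zeta^*=-\vartheta\|P_Ze\|$.

The $w$-part of $P_C(p,\tau)$ minimizes $\|w-P_Vp\|^2+(\tau+\vartheta(P_Ve)^\top w)^2$ over the unit ball, because this minimizer automatically lies in $V$. Thus $N+2$ products suffice to run the method and to place the $w$-part of its output in $S$.

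If $N\le d/2000$, Lemma 3.1 applies. With probability at least $0.9$, the set is admissible and any output in $C$ has error at least

$$\vartheta(\|P_Ze\|-e^\top P_Zw)\ge\vartheta\|P_Ze\|/2\ge1/(2\Lambda^2d).$$

But the probability that the set is admissible and the method succeeds is at least $0.6$, a contradiction.

(b). *The set.* Take independent copies $(V_j,e_j)$, $0\le j<J$, of $(V,e)$. Put

$$H_j=I-(1-d^{-4})P_{V_j},\qquad a_j=(4d^4)^{-j},\qquad r_j=(2d^3)^{-j}.$$

Starting from $s_0=0$ and $\ell_0=0$, define

$$\varphi_j(w)=\ell_j(w)+a_j\|w-s_j\|^2,\qquad o_j=s_j+r_jP_{V_j}e_j/8,$$

$$\psi_j(w)=\ell_j(w)+a_j\big[\tfrac12(w-o_j)^\top H_j(w-o_j)+r_j^2/16\big].$$

Let $s_{j+1}$ minimize $\psi_j$ on $K$. Let $\ell_{j+1}$ be the linearization of $\psi_j$ at $s_{j+1}$ plus the constant $a_{j+1}r_j^2/d^2$. Each $\ell_j$ is affine and constant on $K$. Set

$$C=\{(w,\zeta):\max\{\varphi_0,\psi_0,\dots,\varphi_{J-1},\psi_{J-1},\varphi_J\}(w)\le\zeta\le1\}.$$

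The vector $s'=(s_{j+1}-s_j)/r_j$ is the $H_j$-orthogonal projection of $P_{V_j}e_j/8$ onto $K$. Its $H_j$-norm is therefore at most $d^{-2}/8$, which gives

$$\|s'\|\le1/8,\qquad\|s'-P_{V_j}s'\|\le d^{-2}/8.\tag{3.4}$$

Let $\mathcal A_j$ be the closed ball with center $s_j$ and radius $r_j$. Let $\mathcal B_j$ be the closed ball with center $s_{j+1}$ and radius $r_j/d$. Then $\mathcal A_j\supset\mathcal B_j\supset\mathcal A_{j+1}$. Since $0\preceq H_j\preceq I$, we have $\psi_j<\varphi_j$ outside $\mathcal A_j$. Also $\psi_j>\varphi_j$ when $\|w-s_j\|<r_j/4$, and in particular on $\mathcal B_j$. With $z=w-s_{j+1}$,

$$\psi_j(w)-\varphi_{j+1}(w)=\tfrac12a_jz^\top H_jz-a_{j+1}(\|z\|^2+r_j^2/d^2).$$

This is positive outside $\mathcal B_j$ and negative on $\mathcal A_{j+1}$. Consequently,

$$\varphi_0<\psi_0<\dots<\varphi_j\ \text{ on }\mathcal A_j,\qquad\psi_j>\varphi_{j+1}>\dots>\varphi_J\ \text{ outside }\mathcal B_j.\tag{3.5}$$

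From $\ell_j$ to $\ell_{j+1}$, the value on $K$ increases by at most $a_j/4$, since $\psi_j(s_{j+1})\le\psi_j(s_j)$. The gradient changes by $a_jH_j(s_{j+1}-o_j)$, whose norm is at most $a_j/4$. Hence

$$\ell_J(w)=\zeta^*+(y^*)^\top Bw\quad\text{with }\zeta^*\le1/2,\ \|y^*\|\le1/2.$$

By (3.5), $(s_J,\zeta^*)\in C$. On $C$ we have $\|w\|^2\le\zeta\le1$ and $\zeta\ge\varphi_J(w)$. So $C$ is always admissible. By (2.2), a point of $C$ with $w\notin\mathcal B_{J-1}$ has error greater than

$$a_Jr_J^2=(16d^{10})^{-J}\ge d^{-11J}.\tag{3.6}$$

*Simulation of one level.* Let $C_j^-$ and $C_j$ be defined like $C$, with the list of functions ending at $\varphi_j$ and $\psi_j$, respectively. By (3.5), $C$ and $C_j$ agree over the open set $w\notin\mathcal B_j$. Local minimizers of convex problems are global. So if either $P_C(p)$ or $P_{C_j}(p)$ has its $w$-part outside $\mathcal B_j$, the two are equal.

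Suppose that the earlier levels and $e_j$ are known. They determine $C_j^-$. First multiply $e_j$, $s_j$ and $\nabla\ell_j$ by $P_{V_j}$. For each query $p$, also multiply the $w$-parts $p'$ of $p$ and $w^-$ of $P_{C_j^-}(p)$. The resulting span $S$ is invariant under $H_j$, and $\psi_j$ is known on $S$.

We claim that $(w,\zeta)=P_{C_j}(p)$ has $w\in S$. If $\psi_j(w)<\zeta$, then $w=w^-$. Otherwise $\psi_j(w)\ge\varphi_j(w)$, so $w\in\mathcal A_j$, and the functions before $\varphi_j$ are inactive by (3.5). The point $(s_J,3/4)$ is strictly feasible, so there are $\lambda_1,\lambda_2\ge0$ with

$$w-p'+\lambda_1\nabla\varphi_j(w)+\lambda_2\nabla\psi_j(w)=0.$$

This gives $[(1+2\lambda_1a_j)I+\lambda_2a_jH_j]w\in S$, and hence $w\in S$.

The answer is therefore the projection onto the known set $C_j\cap(S\times\mathbb R)$. Thus $k$ projections onto $C_j$ can be computed with $2k+3\le d/1000$ products.

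*Difficulty of one level.* Write $V,e,Z$ for the objects of level $j$, and assume (3.2) and (3.3). Since $Z\subset K$ and $H_j=d^{-4}I$ on $Z$, the definition of $s'$ gives $P_Zs'=P_Ze/8$. Since $Bs'=0$, (3.1) gives

$$(P_V-P_Z)s'=-T^+B(s'-P_Vs').$$

By (3.2) and (3.4), $\|s'-P_Ze/8\|\le\Lambda/d$.

If a simulated answer had $w\in\mathcal B_j$, then $w'=(w-s_j)/r_j\in S$ would lie within $2\Lambda/d$ of $P_Ze/8$. For $\sqrt d\ge64\Lambda^2$, this distance is at most a quarter of $\|P_Ze/8\|$. Then $\|P_Zw'\|\ge\frac35\|w'\|>0$, contrary to (3.3). So, with probability at least $0.9$, none of the $k$ answers reaches $\mathcal B_j$.

*All levels.* Treat the output as one more query. Let $t_j$ be the index of the first answer with $w\in\mathcal B_j$, or $\infty$ if there is none, and put $t_{-1}=1$. These indices are nondecreasing. Call level $j$ *fast* if $t_j<t_{j-1}+k$.

The index $t_{j-1}$ and the queries up to and including it are determined by the earlier levels and the random choices of the method. Condition on these data, and simulate $k$ queries on $C_j$, starting with query $t_{j-1}$. The simulated and true runs agree until they reach $\mathcal B_j$, which they do at the same time. Hence level $j$ is fast with probability at most $0.1$.

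By Markov's inequality, with probability at least $0.8$ fewer than $J/2$ levels are fast, and then $t_{J-1}>1+kJ/2$. If $N\le kJ/2$, (3.6) shows that the method fails on this event. This proves (b). Q.E.D.

Define $\Psi_k(t)=t$ for $t\le k$ and $\Psi_k(t)=k\ln t/\ln k$ for $t>k$. For $k\ge3$ we have $\Psi_k(t)\ge\Phi_k(t)/\ln k$. If $t\le k$, then $\Psi_k(t)\ge\Phi_k(t)$.

**Theorem 3.2.** There are absolute constants $c>0$ and $m_0$ such that, for $n\ge m\ge m_0$, every randomized method solving $\mathcal P$ with $N$ projections satisfies

$$N+1\ge c\,[\Psi_n(\kappa_1)+\Psi_m(\kappa_2)].$$

**Proof.** We may assume that $c_0\le1$ and that $d_0\ge9$ is an integer. Take $m_0=4d_0$. For each pair in Lemma 2.1, put $d=\lfloor\min\{k/4,\ c_0\kappa/9\}\rfloor$. If $d<d_0$, then $\kappa$ is bounded by an absolute constant, and so is $\Psi_k(\kappa)$.

Otherwise apply Theorem 3.1 with $\delta=9/\kappa$. Here $d$ is at least a constant multiple of $\min\{k,\kappa\}$, and

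$$\frac{\ln(\kappa/9)}{\ln d}\ge\max\Big\{1,\frac{\ln\kappa}{2\ln k}\Big\}.$$

Thus $N$ is at least a constant multiple of $\Psi_k(\kappa)$. Q.E.D.

## 4. Algorithm and Complexity

We now show that Theorem 2.2 is sharp. The algorithm keeps the alternating prediction of [1], without the slack variable, and replaces the correction by a centroid. We use two known facts.

- A closed half-space containing the centroid of a log-concave probability density has probability at least $\exp(-1)$ [19].
- For a centered Gaussian vector $(Z_1,\dots,Z_N)$ and $t_j\ge0$, one has $\Pr(|Z_j|\le t_j\ \forall j)\ge\prod_j\Pr(|Z_j|\le t_j)$ [20].

**Algorithm 4.1**

**Step 0.** Set

$$\kappa=\max\{\kappa_1,\min\{m,\kappa_2\}\},\qquad\alpha=\frac{D_x^2}{2\kappa\varepsilon},\qquad\beta=\frac1{4\alpha M^2}.$$

Let $\pi$ be the centered Gaussian law with independent coordinates, of variance $\alpha\varepsilon/2+D_x^2/n$ in the $x$-block and $\beta\varepsilon/2+D_y^2/m$ in the $y$-block. Put $U_0=\{u:\|x\|\le D_x,\ \|y\|\le D_y\}$, $\Gamma_0=\mathbb R^{n+m}$ and $k:=1$.

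**Step 1.** Let $u^k=(x^k,y^k)$ be the centroid of $\pi$ restricted to $\Gamma_{k-1}$.

**Step 2.** Compute

$$\bar y^k=P_Y[y^k-\beta(Ax^k-b)],\qquad\bar x^k=P_X[x^k-\alpha(f(x^k)-A^\top\bar y^k)],$$

$$g^k=\begin{pmatrix}(x^k-\bar x^k)/\alpha+f(\bar x^k)-f(x^k)\\(y^k-\bar y^k)/\beta+A(\bar x^k-x^k)\end{pmatrix}.$$

**Step 3.** If there are $\lambda_1,\dots,\lambda_k\ge0$ with sum 1 such that

$$\max_{u\in U_0}\sum_{j\le k}\lambda_j(\bar u^j-u)^\top g^j\le\varepsilon,$$

return $\hat u=\sum_j\lambda_j\bar u^j$.

**Step 4.** Set $\Gamma_k=\{u\in\Gamma_{k-1}:(u^k-u)^\top g^k\ge0\}$ and $k:=k+1$, and return to Step 1.

Step 3 is an accuracy certificate in the sense of [5]. For $g=(g_x,g_y)$, write $\|g\|_*^2=\alpha\|g_x\|^2+\beta\|g_y\|^2$.

**Lemma 4.1.** For every $k$ and every $u\in\Omega$,

$$(\bar u^k-u)^\top F(u)\le(\bar u^k-u)^\top g^k,\qquad(u^k-\bar u^k)^\top g^k\ge\tfrac12\|g^k\|_*^2.$$

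**Proof.** By (2.1), $g^k-F(\bar u^k)$ is an outer normal to $\Omega$ at $\bar u^k$. The monotonicity of $F$ then gives the first inequality.

Let $h=((x^k-\bar x^k)/\alpha,\ (y^k-\bar y^k)/\beta)$. Since $\alpha L\le1/2$ and $\alpha\beta M^2=1/4$,

$$\|g^k-h\|_*^2\le(\alpha L^2+\beta M^2)\|x^k-\bar x^k\|^2\le\|h\|_*^2.$$

Expanding the left side gives the second inequality. Q.E.D.

**Theorem 4.1.** Let $n\ge m\ge1$. On every problem in $\mathcal P$, Algorithm 4.1 returns an $\varepsilon$-solution within

$$1+18\,\Phi_n(\kappa_1)+72\,\Phi_m(\kappa_2)$$

iterations. Each iteration uses one projection onto $X$, one onto $Y$, two evaluations of $f$, and three products with $A$ or $A^\top$.

**Proof.** By Lemma 4.1, any returned point is an $\varepsilon$-solution.

Suppose that Step 3 fails at iteration $N$. Then $g^1,\dots,g^N$ are nonzero. By the minimax theorem, some $u\in U_0$ satisfies $(\bar u^j-u)^\top g^j>\varepsilon$ for all $j\le N$. Lemma 4.1 gives

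$$(u^j-u)^\top g^j>\varepsilon+\tfrac12\|g^j\|_*^2\ge\sqrt{2\varepsilon}\,\|g^j\|_*.\tag{4.1}$$

Let $\pi'$ be the Gaussian law with mean $u$ and independent coordinates, of variance $\alpha\varepsilon/2$ and $\beta\varepsilon/2$ in the two blocks. The right side of (4.1) equals two standard deviations of the linear form $g^j$ under $\pi'$. The two facts above therefore give

$$\pi'(\Gamma_N)\ge0.95^N,\qquad\pi(\Gamma_N)\le0.64^N.$$

Using the same letters for densities, the Cauchy–Schwarz inequality gives $\pi'(\Gamma_N)^2\le\pi(\Gamma_N)\int(\pi')^2/\pi$. Since $\ln(0.95^2/0.64)>1/3$,

$$N\le3\ln\int(\pi')^2/\pi.\tag{4.2}$$

The integral factors over the coordinates. Consider a coordinate where $\pi'$ has mean $\mu$ and variance $\sigma^2$, and $\pi$ has variance $s^2\ge\sigma^2$. Its factor is

$$\frac{s^2}{\sigma\sqrt{2s^2-\sigma^2}}\exp\frac{\mu^2}{2s^2-\sigma^2}\le\frac s\sigma\exp\frac{\mu^2}{s^2}.$$

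With $t=2D_x^2/(\alpha\varepsilon)=4\kappa$, the $x$-block thus contributes at most

$$\frac n2\ln(1+t/n)+\frac t{1+t/n}\le\frac32\Phi_n(t)$$

to the logarithm. The $y$-block is treated in the same way, with $m$ and $t=4\kappa_2^2/\kappa$. By (4.2) and the concavity of $\Phi$,

$$N\le18\,[\Phi_n(\kappa)+\Phi_m(\kappa_2^2/\kappa)].$$

Now $\Phi_n(\kappa)\le\Phi_n(\kappa_1)+\min\{m,\kappa_2\}\le\Phi_n(\kappa_1)+2\Phi_m(\kappa_2)$. Also $\kappa_2^2/\kappa\le\max\{\kappa_2,\kappa_2^2/m\}$, so $\Phi_m(\kappa_2^2/\kappa)\le2\Phi_m(\kappa_2)$. The stated bound follows. Q.E.D.

Theorems 2.2 and 4.1 together prove (1.3).

## 4. Conclusion

For $n\ge m\ge576$, we determined up to absolute factors the deterministic projection complexity of the problems treated in [1], with accuracy measured by the restricted gap. No choice of step-sizes, memory or auxiliary linear equations improves on (1.3) while $X$ is used only through its projection. An alternating direction step with a centroid correction attains this order. For sufficiently large $m$, randomization saves at most a factor of order $\ln n$, and only a constant factor when $\kappa_1\le n$ and $\kappa_2\le m$.

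The lower bounds do not apply to methods that exploit an explicit description of $X$, and the upper bound does not count the cost of the centroids. Whether randomization can actually save the logarithmic factor remains open.
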